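# LAWS OF THE ITERATED LOGARITHM FOR MULTIVARIATE QUANTILE FUNCTIONS DEFINED BY OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

Let $Q_n$ be the optimal transport map from a reference law on a bounded convex domain of $\mathbb R^d$ to the empirical law of a sample, and let $Q$ be its population version. We assume that the reference density and the derivative of $Q$ are locally Hölder continuous and bounded above and below. For $d\ge3$ we prove a functional law of the iterated logarithm, a uniform functional law and a large deviation principle for the local quantile process in the interior of the domain. It follows that the exact almost sure order of $Q_n-Q$ is $(\log\log n/n)^{1/d}$ at a point and $(\log n/n)^{1/d}$ uniformly on an interior ball, with constants given by a convex variational problem. For $d=2$ the exact order at an interior point is $(\log n\,\log\log n/n)^{1/2}$, with an explicit constant.

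*Key words and phrases.* Multivariate quantiles, optimal transport, strong laws, functional laws of the iterated logarithm, local empirical processes, large deviations.

## 1. Introduction and outline of results

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$, $d\ge2$, with law $\nu$, and let $\nu_n$ be the empirical law of the first $n$. Fix a reference law $\mu$ with density $f$ on a domain $\Omega$. Let $\varphi$ and $\varphi_n$ be the convex functions whose gradients

$$Q=\nabla\varphi,\qquad Q_n=\nabla\varphi_n$$

push $\mu$ forward to $\nu$ and $\nu_n$ [Brenier (1991)]. These are the optimal transport maps for the quadratic cost. Following Chernozhukov, Galichon, Hallin and Henry (2017), we call them the *quantile function* and the *empirical quantile function*. The function $\varphi_n$ is a maximum of affine functions with slopes $X_1,\dots,X_n$, and this defines it on all of $\mathbb R^d$. Where it is not differentiable, $Q_n(z)$ is any measurable choice from the subdifferential $\partial\varphi_n(z)$. The following conditions are assumed throughout.

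(A.1) $\Omega$ is bounded, open and convex, and $f$ is bounded away from $0$ and $\infty$ on $\Omega$.

(A.2) $\varphi\in C^2(\Omega)$, and the eigenvalues of $H_z=D^2\varphi(z)$ are bounded away from $0$ and $\infty$ on $\Omega$.

(A.3) $f$ and $D^2\varphi$ are locally Hölder continuous in $\Omega$, of some order $\alpha\in(0,1]$.

By Caffarelli (1996), they hold when $\mu$ and $\nu$ have positive Hölder continuous densities on the closures of bounded, smooth, uniformly convex domains. They also hold when $\nu=\mu$ is uniform on a cube. In all cases $\nu$ has a density $g$, with $g(Q(z))=f(z)/\det H_z$.

On the line, an interior sample quantile obeys the classical law of the iterated logarithm. The purpose of this paper is to find the corresponding laws for $d\ge2$. We first recall what is known about $Q_n$.

Uniform consistency was proved by Chernozhukov, Galichon, Hallin and Henry (2017), and $L^2$ rates by Manole, Balakrishnan, Niles-Weed and Wasserman (2024), among others. Ghosal and Sen (2022) gave a uniform rate on interior sets and suggested that it could be improved. Pointwise central limit theorems for smoothed maps are due to Manole, Balakrishnan, Niles-Weed and Wasserman (2023). The closest work is that of Goldman, Huesmann and Otto (2021) and Goldman and Huesmann (2022), who control the displacement of a point down to the microscopic scale for the uniform law on a torus. For $d\ge3$, other transport maps have been built with uniform error of order $(\log n/n)^{1/d}$ [Shor and Yukich (1991)], or with tails of the optimal exponential order [Markó and Timár (2016)]. We know of no exact almost sure rate for $Q_n$ itself, pointwise or uniform, when $d\ge2$.

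Deheuvels and Mason (1994) proposed to derive the strong laws of local statistics from functional laws for local empirical processes. Their application to quantiles is one-dimensional. They also point to a second, non-Gaussian regime, of which the following result is the prototype. We read $\log n$ as $\log\max(n,e)$ for a sample size $n$, and we put $\log_2n=\log\max(\log n,e)$ and $h(x)=x\log x-x+1$.

**THEOREM A** [Deheuvels and Mason (1990)]. *Let $F_n$ be the empirical distribution function of a uniform sample on $(0,1)$, and let $k=\log_2n$. With probability one, the functions $s\mapsto(n/k)F_n(sk/n)$ on $[0,1]$ are relatively compact for the uniform norm. Their limit points are the functions $s\mapsto\int_0^s\rho$ with $\rho\ge0$ and $\int_0^1h(\rho)\le1$.*

We will show that for $d\ge3$ the large fluctuations of an interior quantile are local and belong to this second regime. This is so even though $Q_n$ solves a global problem and involves no bandwidth.

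For $z\in\Omega$ set

$$c_z=\{f(z)g(Q(z))\}^{-1/(2d)},\qquad A_z=c_zH_z^{-1/2},\qquad M_z=c_zH_z^{1/2},$$

so that $f(z)\det A_z=g(Q(z))\det M_z=1$. Given $k=k(n)>0$, put $t=t_n=(k/n)^{1/d}$ and

$$\Phi_{n,z}(x)=(c_zt)^{-2}\{\varphi_n(z+tA_zx)-\varphi_n(z)-tQ(z)\cdot A_zx\}.\tag{1.1}$$

The gradient of this function is the *local quantile process*

$$\nabla\Phi_{n,z}(x)=t^{-1}M_z^{-1}\{Q_n(z+tA_zx)-Q(z)\}.$$

Let $\mathcal C$ be the space of convex functions $\Phi$ on $\mathbb R^d$ with $\Phi(0)=0$, with a metric for locally uniform convergence. Write $\lambda$ for Lebesgue measure, $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\langle w\rangle_B$ for the Lebesgue mean of $w$ over $B$. For $\Phi\in\mathcal C$, let $D^2\Phi$ be the Hessian in the almost everywhere sense, and let $\Delta^s\Phi\ge0$ be the singular part of the distributional Laplacian. Put

$$e(\Phi,R)=\langle|\nabla\Phi(x)-x|^2\rangle_{B_R}^{1/2}.$$

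If $e(\Phi,R)\to0$ as $R\to\infty$, define

$$\mathcal I(\Phi)=\int_{\mathbb R^d}\big(\operatorname{tr}D^2\Phi-d-\log\det D^2\Phi\big)\,d\lambda+\Delta^s\Phi(\mathbb R^d).\tag{1.2}$$

Otherwise set $\mathcal I(\Phi)=\infty$. The integrand is nonnegative. Let $\mathcal K=\{\Phi\in\mathcal C:\mathcal I(\Phi)\le1\}$.

**THEOREM 1.1.** *Let $d\ge3$ and assume* (A.1)–(A.3). *The function $\mathcal I$ is convex and has compact level sets, and the following hold.*

(i) *Let $z\in\Omega$ and $k=\log_2n$. Almost surely, $\{\Phi_{n,z}\}$ is relatively compact in $\mathcal C$ and its limit set is $\mathcal K$.*

(ii) *Let $J\subset\Omega$ be compact with nonempty interior, and let $k=\log n$. Almost surely, $\{\Phi_{n,z}:z\in J\}$ converges to $\mathcal K$ in Hausdorff distance.*

(iii) *Let $z\in\Omega$, $k\to\infty$ and $k/n\to0$. Then $\Phi_{n,z}$ satisfies the large deviation principle in $\mathcal C$ with speed $k$ and rate function $\mathcal I$.*

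The exact rates of strong consistency involve the constant

$$\kappa_d=\min\{\mathcal I(\Phi):(1,0,\dots,0)\in\partial\Phi(0)\}.\tag{1.3}$$

Below, $\|\cdot\|$ denotes the operator norm.

**THEOREM 1.2.** *Let $d\ge3$ and assume* (A.1)–(A.3). *Then $0<\kappa_d<\lambda(B_1)$, and the following hold.*

(i) *For $z\in\Omega$, the sequence $(n/\log_2n)^{1/d}\{Q_n(z)-Q(z)\}$ is almost surely bounded, with limit set $\kappa_d^{-1/d}M_z\overline B_1$. In particular,*

$$\limsup_{n\to\infty}\Big(\frac n{\log_2n}\Big)^{1/d}|Q_n(z)-Q(z)|=\kappa_d^{-1/d}\|M_z\|\quad a.s.$$

(ii) *If the nonempty compact set $J\subset\Omega$ is the closure of its interior, then*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/d}\sup_{z\in J}|Q_n(z)-Q(z)|=\kappa_d^{-1/d}\max_{z\in J}\|M_z\|\quad a.s.$$

(iii) *If $z\in\Omega$, $t_n\to0$ and $nt_n^d\to\infty$, then*

$$\log P\big(|M_z^{-1}\{Q_n(z)-Q(z)\}|>t_n\big)\sim-\kappa_d\,nt_n^d.$$

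In the plane, Gaussian fluctuations at all scales accumulate and dominate the local ones.

**THEOREM 1.3.** *Let $d=2$ and assume* (A.1)–(A.3). *For $z\in\Omega$,*

$$\limsup_{n\to\infty}\Big(\frac n{\log n\,\log_2n}\Big)^{1/2}|Q_n(z)-Q(z)|=\frac{\|M_z\|}{2\sqrt\pi}\quad a.s.$$

Theorem 1.1 is proved in Section 2, and the other two theorems in Section 3. The main analytic tool, Proposition 2.1, follows the plan of Goldman, Huesmann and Otto (2021): iterate across scales, and track the local mean of the displacement separately. We obtain the step of the iteration from the pointwise inequality (2.4). Its integrated form is a familiar stability bound [compare Gigli (2011)]. The integrand in (1.2) is known from proofs of transportation inequalities [Talagrand (1996), Cordero-Erausquin (2002)]. Its scalar form $x-1-\log x$ governs the tail quantile process in Deheuvels and Mason (1990).

## 2. Functional laws for the local quantile process

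### 2.1. Preliminary results and notation

We write $T_\#\mu$ for an image measure. Fix a smooth radial probability density $\eta$ supported in $B_1$, and put $\eta_r=r^{-d}\eta(\cdot/r)$ and $u^{(r)}=u*\eta_r$. Fix also a smooth radial function $0\le\chi\le1$, equal to $1$ on $B_{1/5}$ and supported in $B_{1/4}$, and put $\chi_R=\chi(\cdot/R)$.

**FACT 1** [Rockafellar (1970), Theorems 24.5 and 25.6]. *If $\Phi_j\to\Phi$ in $\mathcal C$ and $p_j\in\partial\Phi_j(x)$, then $\{p_j\}$ is bounded and its limit points lie in $\partial\Phi(x)$. The gradients converge almost everywhere and are locally uniformly bounded. Moreover, $\partial\Phi(x)$ is the closed convex hull of the limits of $\nabla\Phi(y)$ as $y\to x$.*

**FACT 2** [McCann (1997), Section 4]. *If $\Phi\in\mathcal C$ and $(\nabla\Phi)_\#\lambda=\rho\lambda$ with $\rho$ locally integrable, then $\rho(\nabla\Phi)\det D^2\Phi=1$ almost everywhere.*

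McCann's statement concerns finite measures. It is applied here on the preimage of each ball.

**FACT 3.** *Let $\mu_n$ be the empirical law of independent $U_1,\dots,U_n$ with law $\mu$. Let $\mathcal G$ be a class of functions $\zeta(x)=(w,K(x))$, where $w$ belongs to the unit ball of a separable Hilbert space and $K$ is measurable with $E\|K(U_1)\|^2\le D$. Suppose that $|\zeta|\le b$ and $E\zeta^2(U_1)\le v$ on $\mathcal G$. For a universal $C$ and all $q\ge1$, with probability at least $1-Ce^{-q}$,*

$$\max_{N\le n\le2N}\ \sup_{\zeta\in\mathcal G}\Big|\int\zeta\,d(\mu_n-\mu)\Big|\le C\Big(\sqrt{\frac DN}+\sqrt{\frac{vq}N}+\frac{bq}N\Big).$$

This is the inequality of Talagrand (1994), in the maximal form given by Einmahl and Mason (2000). The expected Rademacher supremum occurring there is at most $E\|\sum_{i\le2N}\varepsilon_iK(U_i)\|\le(2ND)^{1/2}$.

**FACT 4.** *For $0<r\le r'$ there is a smooth radial function $W_{r,r'}$, vanishing outside $B_{r'}$, with $\Delta W_{r,r'}=\eta_r-\eta_{r'}$. For locally Lipschitz $u$,*

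$$\partial_iu^{(r)}(y)-\partial_iu^{(r')}(y)=\int\nabla u\cdot\nabla\zeta\,d\lambda,\qquad\zeta=\partial_iW_{r,r'}(\cdot-y).\tag{2.1}$$

The first assertion is Newton's theorem, and (2.1) follows by two integrations by parts.

**LEMMA 2.1.** *Let $\Phi$ be convex on an open convex set $\Omega$, and let $x\in\Omega$ and $p\in\partial\Phi(x)$.*

(a) *If $B(x,r)\subset\Omega$, then $|p-x|\le4r+4^{d+1}\langle|\nabla\Phi(y)-y|\rangle_{B(x,r)}$.*

(b) *There is an $\varepsilon_0=\varepsilon_0(d)>0$ such that, if $B_R\subset\Omega$ and $\langle|\nabla\Phi(y)-y|\rangle_{B_R}\le2\varepsilon_0R$, then*

$$|x|\le R/2\ \Rightarrow\ |p-x|\le R/100,\qquad\qquad|x|\ge R/3\ \Rightarrow\ |p|>R/4.\tag{2.2}$$

PROOF. Monotonicity of the subdifferential gives

$$(p-x)\cdot(y-x)\le(\nabla\Phi(y)-y)\cdot(y-x)+|y-x|^2.$$

Let $\mathbf e$ be the unit vector along $p-x$. For almost every $y\in B(x+r\mathbf e/2,r/4)$ we get $|p-x|\le4|\nabla\Phi(y)-y|+4r$. Averaging proves (a).

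The first implication in (2.2) follows from (a) with $r=R/800$. For the second, let $\mathbf e=x/|x|$ and $p'\in\partial\Phi(R\mathbf e/3)$. Then $p\cdot\mathbf e\ge p'\cdot\mathbf e\ge R/3-R/100$. □

### 2.2. A deterministic bound for the local error

In this subsection $d\ge2$, and $\Omega$ is any open convex set containing a ball $B_{R_0}$. Let $\mu=f\lambda$ on $\Omega$ and $\psi_0\in C^2(\Omega)$, where $f$ and the eigenvalues of $D^2\psi_0$ lie in $[1/\Lambda,\Lambda]$. Let $\psi$ be convex on $\Omega$, and put $T_0=\nabla\psi_0$ and $T=\nabla\psi$. We suppose that $T=T_0\circ S$ almost everywhere, where $S:\Omega\to\Omega$ and $S_\#\mu$ is finite on bounded sets. Set

$$u=\psi-\psi_0,\qquad\sigma=S_\#\mu-\mu.\tag{2.3}$$

Constants depend only on $d$ and $\Lambda$, unless a subscript shows otherwise.

Convexity gives $\psi(Sx)-\psi(x)\ge T_0(Sx)\cdot(Sx-x)$. Since $\nabla u(x)=T_0(Sx)-T_0(x)$, it follows that

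$$u(Sx)-u(x)\ge\psi_0(x)-\psi_0(Sx)-T_0(Sx)\cdot(x-Sx)\ge\frac{|Sx-x|^2}{2\Lambda}\ge\frac{|\nabla u(x)|^2}{2\Lambda^3}.\tag{2.4}$$

Let $\mathcal Z$ be the set of $\zeta\in C_c^\infty(B_{1/4})$ whose derivatives of orders $0,\dots,d$ are bounded by $1$. For $R\le R_0$ define

$$E(R)=\langle|\nabla u|^2\rangle_{B_R}^{1/2},\qquad\omega(R)=\sup_{x\in B_R}\Big(|f(x)-1|+\frac{|T_0(x)-x|}R\Big),$$

$$L(R)=R^{1-d}\sup_{\zeta\in\mathcal Z}\Big|\int\zeta(T_0/R)\,d\sigma\Big|.$$

Call $R$ *good* if $\omega(R)\le\varepsilon_0$ and $E(R)\le\varepsilon_0R$. In that case (2.2) holds for both $\psi$ and $\psi_0$, and we put

$$G(R)=R^{-d}\int\chi_R(T_0)\,\big(u-\langle u\rangle_{B_{R/2}}\big)\,d\sigma.$$

Finally, let

$$R_j=2^{-j}R_0,\qquad r_j=R_j/16,\qquad V_j=\int\nabla W_{r_j,r_0}(T_0)\,d\sigma.$$

**PROPOSITION 2.1.** *There are constants $c_1\in(0,\varepsilon_0]$ and $C_1$ with the following property. Let $m\ge0$ and $\delta\ge0$ satisfy*

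$$\sum_{j=0}^m\omega(R_j)\le c_1,\qquad E(R_0)\le\delta\le c_1R_m.$$

*Suppose that, for $0\le j\le m$, we have $L(R_j)\le\delta$, $|V_j|\le\delta$ and, if $R_j$ is good, $G(R_j)\le\delta\{\delta+E(R_j)\}$. Then $E(R_j)\le C_1\delta$ for $0\le j\le m$, and*

$$|\nabla u^{(r_m)}(0)-V_m|\le C\Big(E(R_0)+\delta\sum_{j=0}^m\omega(R_j)+\frac{\delta^2}{R_m}\Big).\tag{2.5}$$

PROOF. *Step 1.* Put $\theta(R)=\{\omega(R)+E(R)/R\}E(R)$. Let $R$ be good and $\zeta\in C_c^\infty(B_{R/4})$. By (2.2),

$$\int\zeta(T_0)\,d\sigma=\int_{B_{R/3}}\{\zeta(T)-\zeta(T_0)\}f\,d\lambda=\int_{B_{R/3}}\int_0^1\nabla\zeta(T_0+s\nabla u)\cdot\nabla u\,f\,ds\,d\lambda.$$

Here $|T_0(x)+s\nabla u(x)-x|\le R\omega(R)+|\nabla u(x)|$ and $\|\nabla\zeta\|_\infty\le R\|D^2\zeta\|_\infty$. Hence

$$\Big|\int\nabla\zeta\cdot\nabla u\,d\lambda-\int\zeta(T_0)\,d\sigma\Big|\le CR^{d+1}\|D^2\zeta\|_\infty\,\theta(R).\tag{2.6}$$

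Put $b_j=\nabla u^{(r_j)}(0)$, so that $|b_0|\le CE(R_0)$. Apply (2.1) and (2.6) to $W_{r_i,r_{i-1}}$ with $R=R_i$, and sum over $1\le i\le j$. These functions add up to $W_{r_j,r_0}$. Thus, if $R_0,\dots,R_j$ are good,

$$|b_j-V_j|\le CE(R_0)+C\sum_{i\le j}\theta(R_i).\tag{2.7}$$

*Step 2.* Let $R$ be good and $v=u-\langle u\rangle_{B_{R/2}}$. We have

$$R^dG(R)=\int\chi_R(T)\,(u\circ S-u)\,d\mu+\int\{\chi_R(T)-\chi_R(T_0)\}\,v\,d\mu.$$

The first integrand is nonnegative by (2.4), and $\chi_R(T)=1$ on $B_{R/8}$. The second vanishes outside $B_{R/3}$ and is at most $C|\nabla u||v|/R$ in absolute value. Therefore

$$cE(R/8)^2\le G(R)+CE(R)\,R^{-1}\langle v^2\rangle_{B_{R/2}}^{1/2}.\tag{2.8}$$

For $r\le R/2$, comparison of $u$ with $u^{(r)}$ gives

$$R^{-1}\langle v^2\rangle_{B_{R/2}}^{1/2}\le C\frac rRE(R)+\sup_{B_{R/2}}|\nabla u^{(r)}|.\tag{2.9}$$

*Step 3.* We will choose an integer $p\ge3$, then $C_1\ge2^{(p+2)d/2}$, and then $c_1$ so that $C_1c_1\le\varepsilon_0$ and $(1+2C_1)C_1c_1\le1$. The bound $E(R_j)\le C_1\delta$ is immediate for $j\le p+2$.

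Suppose that it holds up to index $j+2$, where $p\le j\le m-3$. Then $R_0,\dots,R_j$ are good, and

$$\sum_{i\le j}\theta(R_i)\le(c_1+2C_1\delta/R_m)\,C_1\delta\le\delta.$$

By (2.7), $|b_i|\le C\delta$ for $i\le j$.

Take $R=R_j$, $r=2^{-p}R$, $i=j-p$ and $|y|\le R/2$. The function $W_{r,r_i}(\cdot-y)$ is supported in $B_{R_i/4}$. So (2.1) and (2.6) give

$$|\nabla u^{(r)}(y)-\nabla u^{(r_i)}(y)|\le C_p\{L(R_i)+\theta(R_i)\}\le2C_p\delta.$$

Also $|D^2u^{(r_i)}|\le CE(R_i)/R_i$ on $B_{R/2}$, whence $|\nabla u^{(r_i)}(y)-b_i|\le C2^{-p}C_1\delta$. Inserting these bounds in (2.9) and (2.8), we obtain

$$E(R_{j+3})^2\le\big\{C2^{-p}C_1^2+C_p'(1+C_1)\big\}\delta^2.$$

This is at most $C_1^2\delta^2$ if $C2^{-p}\le1/2$ and $C_1$ is large enough, which completes the induction. Now (2.5) follows from (2.7). □

### 2.3. Exponential inequalities

We return to the sample. Fix a compact $J\subset\Omega$. Constants may now depend on $\mu$, $\varphi$ and $J$.

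For $z\in J$ we use the coordinates $x\mapsto z+A_zx$, and keep the symbols $\Omega$ and $\mu$ for the transformed domain and law. The reference density becomes $f(z+A_zx)/f(z)$. Let $\psi$ be given by (1.1) with $t=1$, and let $\psi_0$ be given by the same formula with $\varphi$ in place of $\varphi_n$. Then $T$ pushes $\mu$ to the empirical law of

$$Y_i=M_z^{-1}\{X_i-Q(z)\},\qquad1\le i\le n,$$

and $T(0)=M_z^{-1}\{Q_n(z)-Q(z)\}$. We are in the setting of subsection 2.2, with $\sigma=\mu_n-\mu$ and $U_i=T_0^{-1}(Y_i)$.

The constant $\Lambda$ can be chosen independently of $z$. Since $T_0(0)=0$ and $D^2\psi_0(0)$ is the identity, (A.3) gives $\omega(R)\le CR^\alpha$ for small $R$. Fix $\tau_0\in(0,1]$ such that $B_{\tau_0}\subset\Omega$ and $\sum_{j\ge0}\omega(2^{-j}R)\le c_1$ for all $R\le\tau_0$ and $z\in J$. Put

$$\beta_N=N^{-1/d}\quad(d\ge3),\qquad\beta_N=(\log N/N)^{1/2}\quad(d=2).$$

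**LEMMA 2.2.** *Let $N$ be large, $z\in J$, $q\ge1$ and $6N^{-1/d}\le R\le\tau_0$. Put $a=\{q/(NR^{d-2})\}^{1/2}$ and $s=\beta_N+a$. With probability at least $1-Ce^{-q}$, the following hold for all $N\le n\le2N$:*

(a) $L(R)\le C(a+a^2/R)$;

(b) $G(R)\le Cs\{s+E(R)\}$ *if $R$ is good;*

(c) $\|\nabla u\|_{L^2(\Omega)}\le C\{\beta_N+(q/N)^{1/2}\}$.

PROOF. (a) The class $\mathcal Z$ is bounded in the Sobolev space $H^d(\mathbb R^d)$, on which point evaluations are uniformly bounded. The functions $\zeta(T_0/R)$ vanish outside $B_{R/3}$. Apply Fact 3 with $D,v\le CR^d$ and $b=1$.

(b) Let $\ell=N^{-1/d}$. Suppose that $w$ has mean zero on $B=B_{R/2}$ or on $B=\Omega$, and that $B(x,\ell)\subset B$. Then

$$|w^{(\ell)}(x)|^2\le CN\beta_N^2\,\|\nabla w\|_{L^2(B)}^2.\tag{2.10}$$

Indeed, $|w^{(\ell)}(x)|\le C\ell^{-d/p}\|w\|_p$. For $d\ge3$, use the Sobolev–Poincaré inequality with $p=2d/(d-2)$. For $d=2$, use $\|w\|_p\le C\sqrt p\,\|\nabla w\|_2$ with $p=\log N$.

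Consider the functions $\chi_R(T_0)w^{(\ell)}$, where $w$ has mean zero on $B_{R/2}$, $\|\nabla w\|_2\le R^{d/2}s$ and $|w|\le R^2$. By (2.10) and Poincaré's inequality, Fact 3 applies with $D\le CR^{2d}s^2N\beta_N^2$, $v\le CR^{d+2}s^2$ and $b=R^2$. With the required probability, all these functions satisfy

$$\Big|\int\chi_R(T_0)w^{(\ell)}\,d\sigma\Big|\le CR^d(s\beta_N+sa+a^2)\le CR^ds^2.$$

Now let $R$ be good and $\bar u=u-\langle u\rangle_{B_{R/2}}$. By (2.2), $|\bar u|\le R^2$ on $B_{R/2}$. So $w=\bar u/\max\{1,CE(R)/s\}$ is admissible, and

$$\int\chi_R(T_0)\bar u^{(\ell)}\,d\sigma\le CR^ds\{s+E(R)\}.$$

Since $u+\Lambda|x|^2/2$ is convex, Jensen's inequality gives $u-u^{(\ell)}\le\Lambda\ell^2/2$. Moreover, $\int\chi_R(T_0)\,d\mu_n=\int\chi_R(T)\,d\mu\le CR^d$. Hence

$$\int\chi_R(T_0)(u-u^{(\ell)})\,d\sigma\le CR^d\ell^2+\int_{B_{R/3}}|u-u^{(\ell)}|\,d\mu\le CR^d\ell\{\ell+E(R)\}.$$

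As $\ell\le s$, this proves (b).

(c) Let $s'=\beta_N+(q/N)^{1/2}$ and $\bar u=u-\langle u\rangle_\Omega$. Both $\bar u$ and $\nabla u$ are bounded by a nonrandom constant, because $T$ takes its values in the bounded set $T_0(\Omega)$.

Let $\Pi$ be the nearest point projection onto $\Omega_\ell=\{x:B(x,\ell)\subset\Omega\}$. By convexity, $|\Pi x-x|\le C\ell$ on $\Omega$ and $\mu(\Omega\setminus\Omega_\ell)\le C\ell$. Fact 3, applied to one indicator, gives $\mu_n(\Omega\setminus\Omega_\ell)\le C(\ell+q/N)$. We use Jensen's inequality as above on $\Omega_\ell$, and the Lipschitz bound on its complement. This yields

$$\int(\bar u-\bar u^{(\ell)}\circ\Pi)\,d\sigma\le Cs'(s'+\|\nabla u\|_2).$$

Next apply Fact 3 to the functions $w^{(\ell)}\circ\Pi$, where $w$ has mean zero on $\Omega$, $\|\nabla w\|_2\le s'$ and $|w|\le C$. Here $D\le CN\beta_N^2s'^2$ and $b\le C$. Also $v\le Cs'^2$, because $|w^{(\ell)}(\Pi x)|^2\le C\ell^{-d}\int_{\Omega\cap B(x,C\ell)}w^2$. Rescaling $\bar u$ as in (b), we get $\int\bar u^{(\ell)}\circ\Pi\,d\sigma\le Cs'(s'+\|\nabla u\|_2)$. Finally, (2.4) gives $\|\nabla u\|_2^2\le C\int\bar u\,d\sigma$, and (c) follows. □

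**PROPOSITION 2.2.** *Let $d\ge3$. There is a $C_2$ such that, for $z\in J$, $q\ge1$ and $C_2(q/N)^{1/d}\le r\le\tau_0$,*

$$P\Big(\max_{N\le n\le2N}E(r)>C\Big\{N^{-1/d}+\Big(\frac q{Nr^{d-2}}\Big)^{1/2}\Big\}\Big)\le Ce^{-q}.$$

PROOF. Choose $m$ with $R_0=2^mr\in(\tau_0/2,\tau_0]$. Apply Lemma 2.2 at each $R_j$, with $q_j=q+m-j$. The exceptional probabilities add up to at most $Ce^{-q}$. Since $d\ge3$, the numbers $a_j=\{q_j/(NR_j^{d-2})\}^{1/2}$ satisfy

$$\sum_{j\le m}a_j\le Ca_m\le CC_2^{-d/2}r.$$

We also have $N^{-1/d}\le r/C_2$ and $|V_j|\le C\sum_{i\le j}L(R_i)$. For large $C_2$, Proposition 2.1 therefore applies with $\delta=C(N^{-1/d}+a_m)$. □

We will pass from $E$ to the local quantile process through the inequality

$$e(\Phi_{n,z},R)\le t^{-1}E(Rt)+R\,\omega(Rt).\tag{2.11}$$

### 2.4. The rate function

Here $d\ge3$, except in Lemma 2.5(a). Let $\mathcal M$ be the space of nonnegative Radon measures on $\mathbb R^d$, with a metric for vague convergence. Put $\mathcal H(\gamma)=\int h(\rho)\,d\lambda$ if $\gamma=\rho\lambda$, and $\mathcal H(\gamma)=\infty$ if $\gamma$ has no density. The standard dual formula

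$$\mathcal H(\gamma)=\sup_{\zeta\in C_c(\mathbb R^d)}\Big\{\int\zeta\,d\gamma-\int(e^\zeta-1)\,d\lambda\Big\}\tag{2.12}$$

shows that $\mathcal H$ is lower semicontinuous.

For $\Phi\in\mathcal C$ write $u=\Phi-|x|^2/2$ and $\gamma_\Phi=(\nabla\Phi)_\#\lambda$. Put $F(M)=\operatorname{tr}M-d-\log\det M$ and $m_\Phi=F(D^2\Phi)\lambda+\Delta^s\Phi$. Convexity of $F$ shows that $\mathcal I$ is convex. Let $\mathcal C_0$ be the set of smooth $\Phi\in\mathcal C$ with positive definite Hessian for which $u$ is constant outside a compact set.

**LEMMA 2.3.** *Let $\mathcal I(\Phi)\le b<\infty$.*

(a) *We have $e(\Phi,R)\le C_bR^{1-d/2}$ for $R\ge1$, and $e(\Phi,R)=o(R^{1-d/2})$ as $R\to\infty$.*

(b) *There are $\Phi_j\in\mathcal C_0$ with $\Phi_j\to\Phi$ and $\limsup_j\mathcal I(\Phi_j)\le\mathcal I(\Phi)$.*

PROOF. (a) We have $F(M)\ge c\min(|M-\mathrm{Id}|^2,|M-\mathrm{Id}|)$. The singular part of the Hessian of $\Phi$ is positive semidefinite, so it is controlled by its trace. Thus the distributional Hessian $\mathbf H$ of $u$ is the sum of an $L^2$ function and a finite measure, both with norm at most $C_b$.

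For $r\ge1$, Poincaré's inequality bounds the mean oscillation of $\nabla u$ on $B(x,r)$ by

$$Cr^{1-d}|\mathbf H|(B(x,r))\le C_br^{1-d/2}.$$

The mean of $\nabla u$ on $B(x,r)$ tends to zero as $r\to\infty$. Summing over dyadic $r$ gives $\langle|\nabla u|\rangle_{B(x,1)}\le C_b$. By Lemma 2.1(a), $|\nabla u|\le C_b$.

Next, $\|D^2u^{(1)}\|_2\le C_b$. Sobolev's inequality gives $\|\nabla u^{(1)}\|_{2d/(d-2)}\le C_b$, with no additive constant because $e(\Phi,R)\to0$. The difference $|\nabla u-\nabla u^{(1)}|$ is at most the convolution of $|\mathbf H|$ with the integrable kernel $C|y|^{1-d}\mathbf 1_{B_1}(y)$. It thus lies in $L^2+L^1$. Being bounded, it has $L^2$ norm at most $C_b$.

Hölder's inequality now gives $\int_{B_R}|\nabla u|^2\le C_bR^2$. Applied outside a large fixed ball, it gives $\int_{B_R}|\nabla u|^2=o(R^2)$.

(b) Since $\log\det$ is increasing and concave, $F(D^2\Phi^{(\varepsilon)})\le m_\Phi*\eta_\varepsilon$. Put $w=(1-\varepsilon)u^{(\varepsilon)}$. Then

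$$\mathrm{Id}+D^2w\ge\varepsilon\,\mathrm{Id},\qquad\int F(\mathrm{Id}+D^2w)\,d\lambda\le\mathcal I(\Phi).$$

By the proof of (a), $D^2w\in L^2$, $\nabla w$ is bounded, and $\int_{B_R}|\nabla w|^2=o(R^2)$.

Let $w_R=\chi_R\,(w-\langle w\rangle_{B_R})$. The difference $D^2w_R-\chi_RD^2w$ vanishes on $B_{R/5}$ and is $O(1/R)$ uniformly. It tends to zero in $L^2$, by Poincaré's inequality. Hence $\mathrm{Id}+D^2w_R\ge(\varepsilon/2)\mathrm{Id}$ for large $R$. On such matrices $F(M)\le C_\varepsilon|M-\mathrm{Id}|^2$, so that

$$\int_{|x|\ge R/5}F(\mathrm{Id}+D^2w_R)\,d\lambda\to0.$$

Take the functions $|x|^2/2+w_R-w_R(0)$, and let $R\to\infty$ and then $\varepsilon\to0$. □

**LEMMA 2.4.** *If $e(\Phi,R)=O(R^{1-d/2})$ and $\mathcal H(\gamma_\Phi)<\infty$, then $\mathcal I(\Phi)=\mathcal H(\gamma_\Phi)$. In particular, this equality holds on $\mathcal C_0$.*

PROOF. Let $T=\nabla\Phi$ and $\gamma_\Phi=\rho\lambda$. By Fact 2, $\xi:=-\log\det D^2\Phi$ equals $\log\rho(T)$ almost everywhere. Thus

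$$\int\min(\xi^2,|\xi|)\,d\lambda=\int\rho\min(\log^2\rho,|\log\rho|)\,d\lambda\le C\mathcal H(\gamma_\Phi).$$

We have

$$\int\chi_Rh(\rho)\,d\lambda=\int\{\chi_R(T)\xi+\chi_R-\chi_R(T)\}\,d\lambda,\qquad\int\chi_R\,dm_\Phi=\int(\chi_R\xi-\nabla\chi_R\cdot\nabla u)\,d\lambda.$$

The difference of these two quantities is

$$\int\{\chi_R(T)-\chi_R\}\xi\,d\lambda-\int\{\chi_R(T)-\chi_R-\nabla\chi_R\cdot\nabla u\}\,d\lambda.$$

For large $R$, both integrands vanish outside $\{R/8\le|x|\le R/3\}$, by (2.2). The first is at most $\min(\xi^2,|\xi|)+C|\nabla u|^2/R^2$ in absolute value, and the second is at most $C|\nabla u|^2/R^2$. So the difference is bounded by $o(1)+CR^{d-2}e(\Phi,R)^2$.

This shows first that $\mathcal I(\Phi)<\infty$. Lemma 2.3(a) then shows that the difference tends to zero. □

For a sequence $\Phi_j\in\mathcal C$ and integer $R$, put $\bar e(R)=\limsup_je(\Phi_j,R)$. Call the sequence *tame* if $\bar e(R)=O(R^{1-d/2})$ as $R\to\infty$.

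**LEMMA 2.5.** *Let $\Phi_j\in\mathcal C$ and $\Gamma_j=(\nabla\Phi_j)_\#(f_j\lambda)\in\mathcal M$, where $f_j\ge0$ and $f_j\to1$ locally uniformly.*

(a) *Let $d\ge2$ and $\bar e(R)=O(1)$. Every subsequence has a further subsequence along which $\Phi_j$ tends to some $\Phi\in\mathcal C$ and $\Gamma_j\to\gamma_\Phi$. Moreover, $e(\Phi,R)\le\bar e(R)$.*

(b) *If the sequence is tame, every such limit satisfies $\mathcal I(\Phi)\le\mathcal H(\gamma_\Phi)$.*

(c) *If the sequence is tame and $\Gamma_j\to\gamma_\Psi$ with $\Psi\in\mathcal C_0$, then $\Phi_j\to\Psi$.*

PROOF. By Lemma 2.1(a), the $\Phi_j$ are locally uniformly Lipschitz. So convergent subsequences exist, and Fact 1 gives the bound on $e(\Phi,R)$. Let $R$ be a large integer and $\zeta\in C_c(B_{R/4})$. By (2.2), $\zeta(\nabla\Phi_j)$ vanishes outside $B_{R/3}$ for large $j$. Dominated convergence gives $\int\zeta\,d\Gamma_j\to\int\zeta\,d\gamma_\Phi$. This proves (a), and (b) follows from Lemma 2.4.

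For (c), let $\Phi$ be a limit point, so that $\gamma_\Phi=\gamma_\Psi$. Use the setting of subsection 2.2 with $\Omega=\mathbb R^d$, $f=1$, $\psi_0=\Psi$ and $\psi=\Phi$. Then $\sigma=0$, $\omega(R)=O(1/R)$, and $E(R)\to0$ as $R\to\infty$. For any large $r$, Proposition 2.1 applies with $R_0=2^mr$ and $\delta=E(R_0)$ once $m$ is large. Hence $E(r)\le C_1E(2^mr)\to0$, and $\Phi=\Psi$. □

We can now verify that $\mathcal I$ has compact level sets. Let $\mathcal I(\Phi_j)\le b$. By Lemma 2.3(b), we may replace $\Phi_j$ by an element of $\mathcal C_0$ within distance $1/j$, at which $\mathcal I\le b+1/j$. The new sequence is tame by Lemma 2.3(a). By Lemmas 2.4 and 2.5 and lower semicontinuity of $\mathcal H$, it has a limit point $\Phi$ with $\mathcal I(\Phi)\le\mathcal H(\gamma_\Phi)\le b$.

### 2.5. The local empirical measure

For $d\ge2$ and $z\in J$, put

$$\Gamma_{n,z}=\frac1k\sum_{i=1}^n\delta_{Y_i/t}.$$

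This is the image under $\nabla\Phi_{n,z}$ of the measure with density $f(z+tA_zx)/f(z)$. As $t\to0$, that density tends to $1$ locally uniformly in $x$ and uniformly in $z\in J$. The next lemma is a version of the nonstandard functional laws of Deheuvels and Mason (1990, 1992, 1995). We prove it in the form that we need.

**LEMMA 2.6.** (a) *If $k\to\infty$, $k/n\to0$ and $z_n\in J$, then $\Gamma_{n,z_n}$ satisfies the large deviation principle in $\mathcal M$ with speed $k$. The rate function is $\mathcal H$, which has compact level sets.*

(b) *In case* (i) *of Theorem* 1.1, *with $J=\{z\}$, and in case* (ii), *almost surely every limit point $\gamma$ of every sequence $\Gamma_{n,z_n}$, $z_n\in J$, satisfies $\mathcal H(\gamma)\le1$.*

(c) *Let $\mathcal H(\gamma)<1$. In case* (i), *$\gamma$ is almost surely a limit point of $\Gamma_{n,z}$. In case* (ii), *almost surely there are $z_n\in J$ with $\Gamma_{n,z_n}\to\gamma$.*

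PROOF. (a) The density of $Y_i/t$ is $(k/n)g_n$, where the $g_n$ are uniformly bounded and tend to $1$ locally uniformly. For $\zeta\in C_c(\mathbb R^d)$,

$$\frac1k\log E\exp\Big(k\int\zeta\,d\Gamma_{n,z_n}\Big)=\frac nk\log\Big(1+\frac kn\int(e^\zeta-1)g_n\,d\lambda\Big)\to\int(e^\zeta-1)\,d\lambda.$$

The limit is finite and Gateaux differentiable. The bounds $E\exp\{k\Gamma_{n,z_n}(B_R)\}\le\exp(CkR^d)$ give exponential tightness. So (a) follows from (2.12) and the abstract Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Corollary 4.6.14]. The same proof applies if the number of observations is $n(1+o(1))$, or is Poisson with mean $n$.

(b) Let $n_j=\lfloor\exp(j/\log j)\rfloor$, so that $n_{j+1}/n_j\to1$. In case (i) let $J_j=\{z\}$. In case (ii) let $J_j\subset J$ be an $n_j^{-1/d}$-net with $O(n_j)$ points. In both cases

$$\sum_j\#J_j\,e^{-(1+\varepsilon)k(n_j)}<\infty\qquad\text{for every }\varepsilon>0.$$

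By (a) and the Borel–Cantelli lemma, the distance from $\Gamma_{n_j,z}$ to $\{\mathcal H\le1\}$ tends to zero almost surely, uniformly over $z\in J_j$.

For fixed $R$, the number of indices $i\in(n_j,n_{j+1}]$ with $|Y_i|\le Rt_{n_j}$ is binomial with mean $o(k(n_j))$. For large $j$, it exceeds $\varepsilon k(n_j)$ with probability at most $e^{-2k(n_j)}$. Almost surely it is therefore $o(k(n_j))$, uniformly over $J_j$.

Finally, let $n_j\le n\le n_{j+1}$ and $z\in J$, and let $z'\in J_j$ be nearest to $z$. Then $k(n)/k(n_j)\to1$, and the affine map between the coordinates of $\Gamma_{n_j,z'}$ and of $\Gamma_{n,z}$ tends to the identity. This proves (b).

(c) In case (i) take $n_j=j^j$, so that $k(n_j)\sim\log j$. Form $\Gamma_j'$ from $\Gamma_{n_j,z}$ by deleting the terms with $i\le n_{j-1}$. The binomial bound above shows that the deleted part tends to zero almost surely. The $\Gamma_j'$ are independent. By (a), $\sum_jP(\Gamma_j'\in O)=\infty$ for each neighborhood $O$ of $\gamma$, and the Borel–Cantelli lemma applies.

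In case (ii) it suffices to consider neighborhoods $O$ that depend only on the restriction of a measure to some $B_R$. Choose at least $cn/\log n$ points $z\in J$ whose windows $Q(z)+tM_zB_R$ are disjoint. For a Poisson sample size with mean $n$, the events $\{\Gamma_{n,z}\in O\}$ are independent. By (a), for some $\varepsilon>0$ and all large $n$, each has probability at least $n^{-1+\varepsilon}$. The Poisson size equals $n$ with probability at least $cn^{-1/2}$. So, for the original sample, the probability that none of the events occurs is at most $Cn^{1/2}\exp(-cn^\varepsilon/\log n)$. This is summable. □

### 2.6. Proof of Theorem 1.1

The assertions about $\mathcal I$ were proved in subsection 2.4.

*Parts* (i) *and* (ii). In case (i) take $J=\{z\}$. For $N=2^j$, apply Proposition 2.2 with $q=3k(N)$ at each point of an $N^{-1/d}$-net of $J$. The net has one point in case (i) and $O(N)$ points in case (ii). In both cases the exceptional probabilities are summable in $j$.

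Indicate the center by a subscript. If $|z-z'|\le N^{-1/d}$, $N\le n\le2N$ and $R\ge1$, then $E_z(Rt_n)\le CE_{z'}(CRt_N)$. This holds because $t_n$ and $t_N$ are comparable, and the matrices $A_z$, $M_z$ and their inverses are uniformly bounded. By (2.11), almost surely, for every sufficiently large integer $R$,

$$\limsup_{n\to\infty}\ \sup_{z\in J}e(\Phi_{n,z},R)\le CR^{1-d/2}.$$

Thus every sequence $\Phi_{n,z_n}$ with $z_n\in J$ is tame. By Lemmas 2.5(a), 2.5(b) and 2.6(b), it is relatively compact and its limit points lie in $\mathcal K$.

Conversely, $\mathcal I$ is convex and vanishes at $|x|^2/2$. So Lemma 2.3(b) provides a countable dense subset of $\mathcal K$ consisting of functions $\Psi\in\mathcal C_0$ with $\mathcal H(\gamma_\Psi)=\mathcal I(\Psi)<1$. Apply Lemmas 2.6(c) and 2.5(c) to each of them. In case (i), $\Psi$ is almost surely a limit point. In case (ii), its distance to $\{\Phi_{n,z}:z\in J\}$ tends to zero almost surely. Since $\mathcal K$ is compact, (i) and (ii) follow.

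*Part* (iii). Fix $b>0$. Apply Proposition 2.2 with $N=n$, $q=(b+1)k$ and $r=Rt$, for all integers $R$ between $C_2(b+1)^{1/d}$ and $\min(k,t^{-1/2})$. We obtain events $\mathcal E_n$ with $P(\mathcal E_n^c)\le e^{-bk}$ for large $n$. By (2.11), any choice of outcomes from $\mathcal E_{n_j}$, with $n_j\to\infty$, yields a tame sequence.

Let $\mathcal F\subset\mathcal C$ be closed and $0\le b'<\inf_{\mathcal F}\mathcal I$. There is an $\varepsilon>0$ such that, for large $n$,

$$\mathcal E_n\cap\{\Phi_{n,z}\in\mathcal F\}\subset\big\{\operatorname{dist}(\Gamma_{n,z},\{\mathcal H\le b'\})\ge\varepsilon\big\}.$$

Otherwise Lemma 2.5 would produce a $\Phi\in\mathcal F$ with $\mathcal I(\Phi)\le b'$. By Lemma 2.6(a),

$$\limsup_{n\to\infty}k^{-1}\log P(\Phi_{n,z}\in\mathcal F)\le-\min(b,b').$$

This gives the upper bound.

Let $O\subset\mathcal C$ be open, let $\Psi\in O\cap\mathcal C_0$, and take $b>\mathcal I(\Psi)$. By Lemma 2.5(c), there is an $\varepsilon>0$ such that, for large $n$,

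$$\mathcal E_n\cap\{\operatorname{dist}(\Gamma_{n,z},\gamma_\Psi)<\varepsilon\}\subset\{\Phi_{n,z}\in O\}.$$

Hence $\liminf k^{-1}\log P(\Phi_{n,z}\in O)\ge-\mathcal H(\gamma_\Psi)=-\mathcal I(\Psi)$. Lemma 2.3(b) extends this to all $\Psi\in O$. □

## 3. Applications

### 3.1. The constant $\kappa_d$

Let $d\ge3$. The functional $\mathcal I$ is invariant under rotations, and under translations of $u=\Phi-|x|^2/2$. Also

$$\mathcal I\big(s^2\Phi(\cdot/s)\big)=s^d\,\mathcal I(\Phi),\qquad s>0.\tag{3.1}$$

**LEMMA 3.1.** *The minimum in* (1.3) *is attained, and $0<\kappa_d<\lambda(B_1)$. The union of the sets $\partial\Phi(0)$, $\Phi\in\mathcal K$, is $\kappa_d^{-1/d}\overline B_1$. The set*

$$\mathcal D=\{\nabla\Phi(0):\Phi\in\mathcal K\text{ is differentiable at }0\}$$

*is dense in this ball.*

PROOF. Let $\Phi^*\in\mathcal C$ have gradient $(1+|x|^d)^{1/d}x/|x|$. Then $\partial\Phi^*(0)=\overline B_1$, and $\det D^2\Phi^*=1$ away from the origin. By the divergence theorem,

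$$\mathcal I(\Phi^*)=\lim_{R\to\infty}d\,\lambda(B_1)R^{d-1}\{(1+R^d)^{1/d}-R\}=\lambda(B_1).$$

The constraint in (1.3) is closed, so the minimum is attained by compactness of the level sets. It is positive because $\mathcal I$ vanishes only at $|x|^2/2$.

The Hessian of $x_1\chi(x)$ is supported in an annulus on which $D^2\Phi^*$ is positive definite. So $\Phi^*+\varepsilon x_1\chi$ is convex for small $|\varepsilon|$, and its value of $\mathcal I$ is a smooth function of $\varepsilon$. This function is even, by the symmetry $x\mapsto-x$. The subdifferential at $0$ contains $(1+\varepsilon,0,\dots,0)$. By (3.1), for small $\varepsilon>0$,

$$\kappa_d\le(1+\varepsilon)^{-d}\{\lambda(B_1)+O(\varepsilon^2)\}<\lambda(B_1).$$

The description of the union follows from (3.1) and rotation invariance. The set $\mathcal D$ is convex because $\mathcal K$ is. By translation invariance, it contains $\nabla\Phi(x)-x$ whenever $\Phi\in\mathcal K$ is differentiable at $x$. By Fact 1, its closure contains $\partial\Phi(0)$ for every $\Phi\in\mathcal K$. □

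REMARK 3.1. The function $\Phi^*$ describes a ball that contains no observation. Since $\kappa_d<\lambda(B_1)$, such a ball is not the most likely cause of a large error in $Q_n(z)$.

### 3.2. Exact rates of strong consistency

PROOF OF THEOREM 1.2. The vector $p_{n,z}=t^{-1}M_z^{-1}\{Q_n(z)-Q(z)\}$ belongs to $\partial\Phi_{n,z}(0)$.

For (i), Theorem 1.1(i) and Fact 1 show that $\{p_{n,z}\}$ is bounded. They also show that its limit set lies in $\kappa_d^{-1/d}\overline B_1$ and contains $\mathcal D$. A limit set is closed, so Lemma 3.1 gives equality.

For (ii), the upper bound follows in the same way from Theorem 1.1(ii). For the lower bound, apply that theorem to each closed ball $J'\subset J$ with rational center and radius. Almost surely, for every $p\in\mathcal D$ there are $z_n\in J'$ with $p_{n,z_n}\to p$. It remains to use the density of $\mathcal D$ and the continuity of $z\mapsto M_z$.

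For (iii), take $k=nt_n^d$. The event $\{|p_{n,z}|>1\}$ holds if $\Phi_{n,z}$ lies in the open set $\{\Phi:\partial\Phi(0)\cap\overline B_1=\emptyset\}$. It implies that $\Phi_{n,z}$ lies in the closed set $\{\Phi:\partial\Phi(0)\not\subset B_1\}$. By Lemma 3.1 and (3.1), the infimum of $\mathcal I$ on either set is $\kappa_d$. Apply Theorem 1.1(iii). □

### 3.3. A Bahadur-type representation in the plane

Let $d=2$, $J=\{z\}$ and $k=\log n\,\log_2n$, so that $t_n=(k/n)^{1/2}$. In the notation of subsection 2.3, put

$$Z_i=\frac{Y_i}{2\pi|Y_i|^2}\,\mathbf 1(|Y_i|\ge t_i).$$

The next result is an almost sure, pointwise form of the linearization proposed by Caracciolo, Lucibello, Parisi and Sicuro (2014).

**PROPOSITION 3.1.** *Under* (A.1)–(A.3), *almost surely,*

$$M_z^{-1}\{Q_n(z)-Q(z)\}=\frac1n\sum_{i=1}^n(Z_i-EZ_i)+o(t_n).$$

PROOF. *Step 1.* Fix $\tau\le\tau_0$ and a large integer $K$. Let $N$ run through the powers of $2$, and let $N\le n\le2N$. Choose $m=O(\log N)$ and $R_0\in(\tau/2,\tau]$ with $R_m=Kt_N$.

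Apply Lemma 2.2 with $q=\log N$ at $R_0,\dots,R_m$. The exceptional probabilities are summable, and $a=\beta_N=o(t_N)$. Next, we have

$$\nabla W_{r,r'}(y)=\frac y{2\pi|y|^2}\int_{B_{|y|}}(\eta_r-\eta_{r'})\,d\lambda,\tag{3.2}$$

which is at most $C/\max(|y|,r)$ in norm. The density of $Y_1$ is bounded. So Fact 3 applies to each coordinate of $V_j$, with $D,v\le C\log N$, $b\le C/t_N$ and $q=3\log_2N$. The union over $j\le m$ has probability $O((\log N)^{-2})$, which is again summable. Hence $\max_j|V_j|\le C_3t_N$ for large $N$, almost surely, where $C_3$ does not depend on $K$ or $\tau$.

If $K\ge C_3/c_1$, Proposition 2.1 applies with $\delta=C_3t_N$. Almost surely, for large $n$,

$$E(Kt_N)\le Ct_N,\qquad|\nabla u^{(r_m)}(0)-V_m|\le Ct_N(\tau^\alpha+K^{-1}),\tag{3.3}$$

with $C$ independent of $K$ and $\tau$.

*Step 2.* By (3.3) and (2.11), Lemma 2.5(a) applies to $\Phi_{n,z}$. Since $k/\log n\to\infty$, Lemma 2.6(a) gives $\Gamma_{n,z}\to\lambda$ almost surely. So each limit point $\Phi$ satisfies $\gamma_\Phi=\lambda$ and $e(\Phi,R)=O(1)$.

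Almost every slope belongs to the subdifferential of $\Phi$ at no more than one point. It follows that $\lambda(\partial\Phi(A))=\lambda(A)$ for Borel sets $A$. Thus $\Phi$ is an entire Alexandrov solution of $\det D^2\Phi=1$. Every such solution is a quadratic polynomial, by the theorem of Jörgens [see Figalli (2017), Chapter 4]. Since $e(\Phi,R)$ is bounded, $\nabla\Phi(x)-x$ is constant.

The ratio $r_m/t_n$ stays bounded away from $0$ and $\infty$. Fact 1 therefore gives

$$T(0)-\nabla u^{(r_m)}(0)=o(t_n)\quad\text{a.s.}\tag{3.4}$$

*Step 3.* For $i\le2N$ let $D_i=\nabla W_{r_m,r_0}(Y_i)-Z_i$. These vectors are independent. By (3.2),

$$|D_i|\le C/t_N,\qquad E|D_i|^2\le C_{K,\tau}\{1+|\log(t_i/t_N)|\}\le C'_{K,\tau}\{1+\log(2N/i)\}.$$

Their variances add up to $O(N)$. The maximal form of Bernstein's inequality gives

$$P\Big(\max_{n\le2N}\Big|\sum_{i\le n}(D_i-ED_i)\Big|>\varepsilon Nt_N\Big)\le C\exp(-c_{\varepsilon,K,\tau}Nt_N^2),$$

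which is summable. Hence $V_m=n^{-1}\sum_{i\le n}(Z_i-EZ_i)+o(t_n)$ almost surely. Combine this with (3.3) and (3.4), and let $K\to\infty$ and $\tau\to0$ along sequences. □

PROOF OF THEOREM 1.3. The density of $Y_1$ is bounded and has bounded support. It is continuous at $0$, where it equals $1$. Thus $EZ_i=O(1)$ and, for a unit vector $\mathbf e$,

$$\operatorname{Var}(\mathbf e\cdot Z_i)\sim\frac1{4\pi}\log\frac1{t_i}\sim\frac{\log i}{8\pi}.$$

The variance of the $n$th partial sum is $s_n^2\sim n\log n/(8\pi)$, and $|Z_n|\le1/t_n=o\big(s_n/(\log_2n)^{1/2}\big)$. Kolmogorov's law of the iterated logarithm and Proposition 3.1 give

$$\limsup_{n\to\infty}\ t_n^{-1}\,\mathbf e\cdot M_z^{-1}\{Q_n(z)-Q(z)\}=\frac1{2\sqrt\pi}\quad\text{a.s.}$$

Apply this to a countable dense set of directions. The vectors $t_n^{-1}M_z^{-1}\{Q_n(z)-Q(z)\}$ are then almost surely bounded. Their limit set lies in the closed disc of radius $1/(2\sqrt\pi)$ and contains its boundary. The theorem follows. □

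## 4. Conclusion

Under (A.1)–(A.3), the almost sure error of an interior empirical quantile has three different sources. It comes from the global empirical process when $d=1$, from all scales when $d=2$, and from about $\log_2n$ nearby observations when $d\ge3$. Our results do not cover boundary points, laws with unbounded support, or the uniform law in the plane. We have not found a closed form for $\kappa_d$.

## REFERENCES

BRENIER, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** 375–417.

CAFFARELLI, L. A. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.* **144** 453–496.

CARACCIOLO, S., LUCIBELLO, C., PARISI, G. and SICURO, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* **90** 012118.

CHERNOZHUKOV, V., GALICHON, A., HALLIN, M. and HENRY, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

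CORDERO-ERAUSQUIN, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* **161** 257–269.

DEHEUVELS, P. and MASON, D. M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. *Ann. Probab.* **18** 1693–1722.

DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

DEHEUVELS, P. and MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

DEHEUVELS, P. and MASON, D. M. (1995). Nonstandard local empirical processes indexed by sets. *J. Statist. Plann. Inference* **45** 91–112.

DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

EINMAHL, U. and MASON, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* **13** 1–37.

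FIGALLI, A. (2017). *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, Zürich.

GHOSAL, P. and SEN, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.* **50** 1012–1037.

GIGLI, N. (2011). On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.* **54** 401–409.

GOLDMAN, M. and HUESMANN, M. (2022). A fluctuation result for the displacement in the optimal matching problem. *Ann. Probab.* **50** 1446–1477.

GOLDMAN, M., HUESMANN, M. and OTTO, F. (2021). Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* **74** 2483–2560.

MANOLE, T., BALAKRISHNAN, S., NILES-WEED, J. and WASSERMAN, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.

MANOLE, T., BALAKRISHNAN, S., NILES-WEED, J. and WASSERMAN, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* **52** 966–998.

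MARKÓ, R. and TIMÁR, Á. (2016). A Poisson allocation of optimal tail. *Ann. Probab.* **44** 1285–1307.

MCCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

SHOR, P. W. and YUKICH, J. E. (1991). Minimax grid matching and empirical measures. *Ann. Probab.* **19** 1338–1348.

TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.
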